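\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\stepa}[1]{\overset{\rm (a)}{#1}}
\newcommand{\stepb}[1]{\overset{\rm (b)}{#1}}

\begin{document}

\title{Optimal No-regret Learning in $K$-max Bandits\\ with Full-bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-max bandits, where a learner repeatedly selects $K$ out of $N$ arms with independent random values and earns the largest selected value. Under full-bandit feedback she sees this number and nothing else, not even which arm produced it. For general value distributions, it has been open whether the regret against the best subset can be sublinear in the horizon $T$ and polynomial in $(N,K)$. We show that the minimax regret is
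\[
\widetilde{\Theta}\Big(\min\Big\{(1-K/N)\,T,\ \sqrt{K(N-K)\,T}\Big\}\Big)
\]
for all $1\le K<N$ and all horizons. Nothing is assumed about the distributions except that they are supported on $[0,1]$.

The upper bound follows from an $\widetilde{O}(\sqrt{NT\log|\calA|})$ regret bound for an arbitrary family $\calA$ of feasible subsets. Our policy parallels the interval-splitting idea that Han, Zhou, and Weissman developed for first-price auctions. It splits the range of the maximum into intervals of geometrically decreasing probability, and serves each interval with its own number of samples in a linear regression on waiting times.

We also obtain a gap-dependent bound that is polylogarithmic in $T$. The running time of the policy is linear in $|\calA|$, and we show that no polynomial-time policy has comparable regret unless $\mathsf{NP}=\mathsf{RP}$.
\end{abstract}

\tableofcontents

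\section{Introduction}

Many systems try several options at once and keep the best outcome. A seller of an advertising slot solicits bids from a limited number of buyers \cite{callout} and, in a first-price auction, is paid the highest bid. A client sends copies of a request to several servers and uses the earliest reply. A platform shows a few items, and the user takes the one she likes most. In each case one chooses $K$ out of $N$ options so as to maximize the expected maximum of their values \cite{ggm}. The best choice depends on the entire distributions of the values. An option with a low mean and an occasional high value may be a better addition than a steady one, depending on what else has been chosen.

When the distributions are unknown and the choice is repeated, this is the \emph{$K$-max bandit} problem. The one observation that is always available is the reward itself. A seller who works through an intermediary may be told only her revenue, and a client may measure only her end-to-end delay. This is called \emph{full-bandit feedback}. Can the best subset be learned from it, and at what cost?

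The literature has largely followed two routes around this question. The first assumes more feedback. If all selected values are revealed, the regret is $\widetilde O(\sqrt{NT})$ \cite{hg}, improving on \cite{chen16}. If the identity of the winning arm is revealed together with its value, \cite{wcv} obtains $\widetilde O(\sqrt T)$ regret for finitely supported values, and \cite{cwhc} obtains $\widetilde O(N^{1/4}K^{5/4}T^{3/4})$ regret for bi-Lipschitz distribution functions. The second route keeps full-bandit feedback and weakens the benchmark. The expected maximum is submodular, so one can compete with a $1-1/e$ fraction of the optimum \cite{sg,summax}.

Against the true optimum, full-bandit feedback was already considered by Gopalan, Mannor, and Mansour \cite{gmm}. Treating each subset as a separate arm gives regret $O\big(\sqrt{\binom NK T}\big)$, which is exponential in $K$. Polynomial bounds have required special structure, such as arms that can be ranked from best to worst \cite{aaqu,dart} or exponential distributions \cite{cwhc}. Wang, Chen, and Vojnovi\'c \cite{wcv} describe their feedback model as a step towards full-bandit feedback, and Chen, Wang, Huang, and Chen \cite[Section 2]{cwhc} state that sublinear regret for general $K$-max bandits with full-bandit feedback remains open. Given the exponential bound above, we read this as asking for polynomial dependence on $(N,K)$.

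This paper answers the question, and determines the optimal dependence on $N$, $K$, and $T$ up to logarithmic factors.

\subsection{Key Challenge}

The arms censor one another. An arm that is almost always above a threshold $x$ hides the behavior of its companions below $x$, and the learner is not told which arm is responsible. She must select exactly $K$ arms, so she cannot inspect an arm alone. Hence even the usual explore-then-commit strategy, which would estimate each distribution first, is unavailable.

There is nevertheless a linear structure. Let $F_i$ be the cumulative distribution function (CDF) of arm $i$. The maximum over a set $S$ has CDF $F_S=\prod_{i\in S}F_i$, so $\log F_S(x)$ is linear in the indicator vector of $S$. Every threshold $x$ thus defines a generalized linear model.

The two standard ways of using such a model fall short of the optimal rate. Confidence ellipsoids for adaptively collected data have radius about $\sqrt N$ and lead to bounds of order $N\sqrt T$ \cite{filippi,faury}. For $K=2$ this is no better than ignoring the structure. The method of \cite{llz} saves a factor $\sqrt N$ for finite action sets, but needs the slope of the link function to be bounded away from zero. Here the slope is $F_S(x)$ itself. It is unknown, it may be exponentially small in $K$ or exactly zero, and it varies with $x$. The learner therefore cannot tell in advance which sets are informative, or at which thresholds.

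\subsection{Our Algorithm and Results}

Our policy rests on four observations.
\begin{enumerate}
\item \emph{At every threshold $x$, the logarithm of $F_S(x)$ is linear in the indicator vector of $S$.}
\item \emph{If $S$ is repeated until its maximum is at most $x$, the waiting time yields an unbiased estimate of this logarithm, whose noise has the same scale however small $F_S(x)$ is.}
\item \emph{The thresholds with long waiting times matter little: the wait is about $1/F_S(x)$, and the threshold contributes only $F_S(x)$ to the loss.}
\item \emph{Where nothing can be estimated, it is optimistic to assume a loss of zero. If the sets are drawn iid from one distribution, this is seldom needed for a fresh draw from the same distribution.}
\end{enumerate}
The first two are classical. The third has a parallel in the \emph{interval-splitting} idea of Han, Zhou, and Weissman \cite{hzw}. In their setting a bidder sees only the winning bid, and so has different sample sizes $n_j$ for different intervals of the bid range. They weight each interval by its probability $p_j$, which gives error terms of the form $\sum_j p_j/n_j$. An unlikely interval can then be served by a small sample. We split the range of the maximum into intervals of probability about $2^{-\ell}$. One regression sample for the $\ell$-th interval costs about $2^{\ell}$ rounds, so we can afford a number of samples proportional to $2^{-\ell}$. The ratio of probability to sample size is then the same for all intervals, and their errors add up to only a logarithmic factor.

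Combining these estimates with exponential weights gives the following results.
\begin{itemize}
\item For any family $\calA$ of feasible subsets whose indicator vectors span a space of dimension $d\le N$, the regret is $\widetilde O(\sqrt{dT\log|\calA|})$ with high probability (Theorem \ref{thm.general}). There is no additive burn-in term, and no dependence on densities or support sizes.
\item For the family of all $K$-subsets, we prove a matching lower bound for every $(N,K,T)$ (Theorem \ref{thm.minimax}). When $K\le N/2$ and $T\ge NK$, the minimax regret is $\widetilde\Theta(\sqrt{NKT})$. This is a factor of about $\sqrt K$ above the bound of \cite{hg} for the case where all selected values are seen.
\item If the best set leads all others by an unknown gap $\Delta_{\min}$, a variant of the policy has regret $\widetilde O(NK/\Delta_{\min})$ and keeps the worst-case guarantee of Theorem \ref{thm.general} (Theorem \ref{thm.gap}).
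\end{itemize}
These are statistical guarantees. The policy runs in time $|\calA|\cdot\mathrm{poly}(N,T)$, which is polynomial for fixed $K$. Theorem \ref{thm.hard} shows that polynomial time for all $K$ is impossible unless $\mathsf{NP}=\mathsf{RP}$.

\subsection{Related Work}

The closest work is \cite{cwhc}. Besides posing the problem, it proves an $\widetilde O(\sqrt T)$ bound under full-bandit feedback for the minimum of exponential variables, using a likelihood method and the additivity of their rates. We use the same additivity at each threshold separately, with no parametric form. Our bound also improves on the $T^{3/4}$ bound of \cite{cwhc} mentioned above, although we use neither the winner's identity nor any smoothness. Among other full-bandit results, \cite{gmm} analyzes Thompson sampling over a finite parameter set, \cite{sjr} studies pure exploration with Bernoulli arms, and \cite{aaqu} proves $\widetilde O(N^{1/3}K^{1/2}T^{2/3})$ regret when the arms are ordered by stochastic dominance. Guan \cite{guan} obtains tight bounds with maximum-only feedback when the benchmark is the best \emph{single} arm. Submodularity alone cannot yield our result: the lower bounds of \cite{tjj} for general submodular rewards exclude a $\sqrt T$ rate with a polynomial coefficient.

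Our interval splitting resembles that of \cite{hzw}, from which we take two ideas. One is to certify the accuracy of an estimate on a held-out sample, which \cite{hzw} combines with the decoupling scheme of \cite{auer}. The other is that past observations cover a new point much better when the points are iid than when they are chosen adversarially. This is proved in \cite{hzw} for partial orders, and we need its counterpart for linear spans. That counterpart is the leave-one-out bound on leverage scores, known from \cite{fw,cohen}.

The other tools also have precedents. Linearity of log-survival functions is the basis of Aalen's additive hazards model \cite{aalen}. The unbiased estimator of a log-probability from a waiting time goes back to \cite{degroot}; see also \cite{ibs}. Waiting times are used to estimate inverse probabilities in online learning in \cite{nb}. Exponential weights with least-squares estimates attain $O(\sqrt{dT\log|\calA|})$ regret for linear losses \cite{bck}, and \cite{bartlett} biases such estimates optimistically by a variance term. Our lower bound averages over a hidden subset, as \cite{cw} does for assortment selection. What is new here is the way these tools are combined to estimate a nonlinear, nonparametric loss from $n$ rounds, with an optimistic bias of only $\widetilde O(d/n)$ on average.

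\section{Problem Formulation and Main Results}\label{sec.formulation}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $H_n=\sum_{k=1}^n1/k$, with $H_0=0$. The indicator of an event $E$ is $\1(E)$, and the indicator vector of $S\subseteq[N]$ is $a_S\in\{0,1\}^N$. The norm $\|\cdot\|$ is Euclidean, $\mathsf B(m,f)$ is the binomial distribution, and $D_{\rm KL}$ is the Kullback--Leibler divergence. Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $NT$, and $C$ denotes absolute constants.

\subsection{Problem Setup}

There are $N$ arms and a known nonempty family $\calA$ of nonempty subsets of $[N]$. We let $d\le N$ be the dimension of the span of $\{a_S:S\in\calA\}$. The $K$-max bandit of \cite{wcv,cwhc} is the case
\[
\calA=\calA_K=\{S\subseteq[N]:|S|=K\}.
\]
In round $t\in[T]$, arm $i$ has a value $X_{t,i}\in[0,1]$ with unknown CDF $F_i$. The values are independent across arms and rounds. The CDFs are arbitrary, and may have atoms or different supports.

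In each round the learner chooses $S_t\in\calA$, using her past observations and private randomness. She then earns and observes only
\[
M_t=\max_{i\in S_t}X_{t,i}.
\]
The expected reward of a set $S$ is $1-\mu(S)$, where the \emph{loss} is
\begin{equation}\label{eq.loss}
\mu(S)=\int_0^1F_S(x)\,dx,\qquad F_S(x)=\prod_{i\in S}F_i(x).
\end{equation}
Fix a minimizer $S^\star$ of $\mu$ over $\calA$, and let $\Delta(S)=\mu(S)-\mu(S^\star)\in[0,1]$. The regret of a policy $\pi$ is
\[
R_T(\pi)=\sum_{t=1}^T\Delta(S_t).
\]
Throughout, the horizon $T\ge2$ is known.

\subsection{Main Results}

Our first theorem applies to every family of subsets.

\begin{theorem}[Learning from the maximum alone]\label{thm.general}
For every $\calA$ and $\delta\in(0,1)$ there is a policy $\pi$ (the \textup{IS-EW} policy of Section \ref{subsec.policy}) such that, for all $F_1,\dots,F_N$, with probability at least $1-\delta$,
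\[
R_T(\pi)\le C\log T\cdot\sqrt{dT\log(4T/\delta)\log(4|\calA|/\delta)}.
\]
In particular, $\delta=1/T$ gives $\bE[R_T(\pi)]=O\big(\sqrt{dT\log(|\calA|T)}\,\log^{1.5}T\big)$.
\end{theorem}

For $\calA=\calA_K$, let $R_T^\star(N,K)=\inf_\pi\sup_{F_1,\dots,F_N}\bE[R_T(\pi)]$ be the minimax regret.

\begin{theorem}[Minimax regret of $K$-max bandits]\label{thm.minimax}
For all $1\le K<N$ and $T\ge2$,
\[
\frac{\Phi}{400}\le R_T^\star(N,K)\le C\,\Phi\log^2(NT),\qquad
\Phi=\min\left\{\Big(1-\frac KN\Big)T,\ \sqrt{K(N-K)T}\right\}.
\]
The lower bound holds even if each CDF is known to have the form $F_i(x)=x^{\theta_i}$ with $\theta_i>0$.
\end{theorem}

Thus learning with $N$ arbitrary distributions is, up to logarithmic factors, no harder than learning with $N$ scalar parameters.

\subsection{Organization}

Section \ref{sec.upper} presents the policy and proves Theorem \ref{thm.general}. Section \ref{sec.lower} proves Theorem \ref{thm.minimax}. Section \ref{sec.discussion} treats gap-dependent regret, variants of the model, and computation. The lemmas of Section \ref{sec.upper} whose proofs are deferred are proved in the appendix.

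\section{Learning in $K$-max Bandits from the Maximum Alone}\label{sec.upper}

\subsection{Main Idea: Waiting Times and Interval Splitting}

\subsubsection{A Linear Model at Every Threshold}

The following identity transfers information from the sets that were played to other sets.

\begin{lemma}\label{lemma.linear}
Fix $x$, and let $A_1,\dots,A_J\subseteq[N]$ satisfy $F_{A_j}(x)>0$ for all $j$. If $a_S=\sum_jw_ja_{A_j}$ for real weights $w_j$, then $F_S(x)>0$ and $\log F_S(x)=\sum_jw_j\log F_{A_j}(x)$.
\end{lemma}
\begin{proof}
Let $\theta_i=\log F_i(x)$ for $i\in\bigcup_jA_j$, which is finite, and let $\theta_i=0$ for all other $i$. The assumed identity forces $S\subseteq\bigcup_jA_j$. Take its inner product with $\theta$.
\end{proof}

The weights can have both signs and a large $\ell_1$ norm, so they would amplify any bias in the estimates of $\log F_{A_j}(x)$. We therefore avoid the logarithm of an empirical frequency. Instead we repeat $A_j$ and record the first time that its maximum is at most $x$.

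\begin{lemma}\label{lemma.wait}
Let $G\in\{1,2,\dots\}$ be geometric with success probability $f\in(0,1]$, and let $\zeta=H_{G-1}+\log f$. Then $\bE[\zeta]=0$, and $\bE[e^{w\zeta}]\le e^{2w^2}$ for all $|w|\le1/2$.
\end{lemma}

So $H_{G-1}$ is an unbiased estimate of $-\log f$, with a noise level that does not depend on $f$. A single run of repetitions gives this estimate at all thresholds that it reaches.

\subsubsection{An Interval-Splitting Scheme}

This subsection is only motivation, and it ignores logarithmic factors. Suppose that we have $n$ rounds to evaluate the sets in $\calA$, and that we mostly care about sets drawn from a distribution $p$. We could draw $J=n/m$ sets from $p$ and play each for a \emph{batch} of $m$ rounds. Two kinds of failure occur.
\begin{itemize}
\item A batch does not reach the thresholds with $F_S(x)<1/m$. Ignoring them costs $1/m$ in \eqref{eq.loss}.
\item A fresh set from $p$ is poorly represented by the $J$ sampled sets with probability about $d/J=dm/n$.
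\end{itemize}
The best single choice of $m$ leaves a bias of order $\sqrt{d/n}$. In the analysis below, this would lead to regret of order $T^{2/3}$.

The two failures call for different batch lengths at different thresholds. For each set $S$, consider the intervals
\begin{equation}\label{eq.intervals}
I_\ell(S)=\{x\in[0,1]:2^{-\ell}<F_S(x)\le2^{1-\ell}\},\qquad \ell=1,2,\dots
\end{equation}
If $F_S$ is continuous, the maximum falls in $I_\ell(S)$ with probability $2^{-\ell}$. Batches of length $2^\ell$ reach this interval, and $n$ rounds pay for $J_\ell=n2^{-\ell}$ of them. A failure on this interval has probability about $d/J_\ell$, but costs only about $2^{-\ell}$. If we spend $n$ rounds on each $\ell$, the total bias is
\[
\sum_\ell 2^{-\ell}\cdot\frac{d}{J_\ell}=\sum_\ell\frac dn,
\]
and logarithmically many values of $\ell$ suffice. This reduces the bias from $\sqrt{d/n}$ to $d/n$.

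The learner does not know the intervals \eqref{eq.intervals}, and she does not need to. She only has to decide which batches to use at which thresholds. Making this decision from the waiting times themselves would bias them, so half of each batch is held out for it.

\subsection{A Master Algorithm: The IS-EW Policy}\label{subsec.policy}

The Interval-Splitting Exponential Weights (IS-EW) policy is given in Algorithm \ref{algo.main}. Its parameters are
\begin{equation}\label{eq.parameters}
r=\left\lceil\log_2\frac{4T}{\delta}\right\rceil,\qquad
\kappa=\log\frac{4|\calA|}{\delta},\qquad
Q=\sqrt{\frac{T}{rd\kappa}},\qquad
L=\max\{1,\lceil\log_2(4Q)\rceil\},
\end{equation}
and, for each level $\ell\in[L]$,
\[
m_\ell=r2^\ell,\qquad J_\ell=d2^{L-\ell}.
\]
Time is divided into epochs. Each epoch contains $J_\ell$ batches of length $2m_\ell$ for every $\ell$, and so has length
\[
n=2rdL2^L.
\]

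\begin{algorithm}[t]
\caption{Interval-Splitting Exponential Weights (IS-EW) Policy}\label{algo.main}
\textbf{Input:} Time horizon $T$; family $\calA$; failure probability $\delta$.\\
\textbf{Initialization:} Set the parameters by \eqref{eq.parameters}, and let $p_1$ be uniform on $\calA$.\\
\For{\textup{epoch $b=1,2,\dots$, until $T$ rounds have been played}}{
 \For{$\ell=1,\dots,L$}{
 Run $J_\ell$ batches. In batch $j$, draw $A_j\sim p_b$ independently and play it $2m_\ell$ times. The first $m_\ell$ observations are the \emph{pilot} values, and the others are the \emph{main} values $M_{j,1},\dots,M_{j,m_\ell}$.
 }
 For $x\in[0,1]$, let $\calJ(x)$ be the set of batches of this epoch that have at least $r$ pilot values $\le x$. These batches are \emph{admitted} at $x$.\\
 For $j\in\calJ(x)$, let $G_j(x)$ be the first index $s$ with $M_{j,s}\le x$, or $1$ if there is none.\\
 For $S\in\calA$, compute $\widehat F_S$ by \eqref{eq.width} and \eqref{eq.estimate}, and set $\widehat\mu_b(S)\gets\int_0^1\widehat F_S(x)\,dx$.\\
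 Update $p_{b+1}(S)\propto p_b(S)\exp(-\widehat\mu_b(S))$.
}
\end{algorithm}

At the end of an epoch, the learner computes two quantities for each set $S$ and threshold $x$, using only the data of that epoch.
\begin{enumerate}
\item The \emph{width} measures how well the admitted batches represent $S$:
\begin{equation}\label{eq.width}
\sigma_S(x)=\min\Big\{\|w\|:\ \sum_{j\in\calJ(x)}w_ja_{A_j}=a_S\Big\}.
\end{equation}
It is $\infty$ if there is no solution. The width and its unique minimizer $w$ depend on the sampled sets and the pilot values, and not on the main values.
\item The \emph{estimate} uses this minimizer:
\begin{equation}\label{eq.estimate}
\widehat F_S(x)=
\begin{cases}
\min\Big\{\frac32,\ \exp\Big(-\sum_{j\in\calJ(x)}w_jH_{G_j(x)-1}-8\sigma_S(x)^2\Big)\Big\}&\text{if }\sigma_S(x)\le\frac14,\\[2pt]
0&\text{otherwise.}
\end{cases}
\end{equation}
\end{enumerate}
The optimistic correction in \eqref{eq.estimate} is proportional to the squared width, so it is much smaller than a confidence radius. We cap the estimate at $3/2$ because a cap at $1$ could create a bias of order $\sigma_S(x)$ when $F_S(x)$ is close to $1$.

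As functions of $x$, all these quantities change only at the $n$ observed values. An epoch therefore needs at most $n+1$ least-squares computations per set, and the total running time is $|\calA|\cdot\mathrm{poly}(N,T)$.

\begin{theorem}\label{thm.isew}
With probability at least $1-\delta$, the \textup{IS-EW} policy satisfies $R_T\le300L\sqrt{rd\kappa T}$.
\end{theorem}

Since $L\le3+\frac12\log_2T$, Theorem \ref{thm.isew} implies Theorem \ref{thm.general}.

\subsection{Analysis of the IS-EW Policy}

The proof has three steps. We first remove the truncation of the waiting times. We then bound the exponential moments of the estimates within one epoch. Finally we sum over the epochs.

Call a batch \emph{bad} if, for some $x$, it is admitted at $x$ and none of its main values is at most $x$.

\begin{lemma}\label{lemma.bad}
Each batch is bad with probability at most $2^{-r}$.
\end{lemma}

Define the \emph{ideal policy} by extending the main values of every batch $j$ to an infinite iid sequence with CDF $F_{A_j}$, and computing $G_j(x)$ from this sequence. The extra values take no time and cause no regret. If the two policies are run with the same randomness, they play the same sets unless a complete epoch of the ideal run contains a bad batch. There are at most $T$ batches, so this has probability at most $T2^{-r}\le\delta/4$. From now on we analyze the ideal policy.

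Fix a complete epoch $b$, and let $\bE_b$ denote expectation given all earlier epochs. Let $\calD$ be the $\sigma$-field generated by the earlier epochs together with the sets and pilot values of epoch $b$. Define
\[
\psi(\sigma)=\min\{1,16\sigma^2\},\qquad\psi(\infty)=1.
\]
The next lemma says that the estimate is optimistic for every set, and that its error in the optimistic direction is weighted by the probability $F_S(x)$.

\begin{lemma}\label{lemma.moments}
For every $S\in\calA$ and $x\in[0,1]$, almost surely,
\[
\bE\big[e^{\widehat F_S(x)-F_S(x)}\mid\calD\big]\le1,\qquad
\bE\big[e^{F_S(x)-\widehat F_S(x)}\mid\calD\big]\le1+2F_S(x)\,\psi(\sigma_S(x)).
\]
\end{lemma}

Interval splitting controls this weighted error on average over $p_b$.

\begin{lemma}\label{lemma.splitting}
For every $x\in[0,1]$,
\[
\sum_{S\in\calA}p_b(S)\,F_S(x)\,\bE_b[\psi(\sigma_S(x))]\le69L2^{-L}.
\]
\end{lemma}
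\begin{proof}
Fix a level $\ell$, and number its batches $1,\dots,J_\ell$. Add an independent fictitious batch $0$ of the same level, with its own set $A_0\sim p_b$ and its own pilot values. For $0\le j\le J_\ell$, let $v_j=a_{A_j}$ if batch $j$ has at least $r$ pilot values $\le x$, and let $v_j=0$ otherwise. Given the earlier epochs, these vectors are iid and lie in a space of dimension $d$.

Let $s_j$ be the smallest norm of a coefficient vector that represents $v_j$ by the other $J_\ell$ vectors. Lemma \ref{lemma.leverage} gives $\sum_{j=0}^{J_\ell}\psi(s_j)\le17d$. By symmetry,
\[
\bE_b[\psi(s_0)]\le\frac{17d}{J_\ell+1}\le17\cdot2^{\ell-L}.
\]
If $v_0\ne0$, then $\sigma_{A_0}(x)\le s_0$, because \eqref{eq.width} may use all the admitted batches of level $\ell$. Now condition on $A_0$ and on all the real batches. If $F_{A_0}(x)>2^{-\ell}$, the number of fictitious pilot values $\le x$ is binomial with mean greater than $r$. By Lemma \ref{lemma.median}, $v_0\neq0$ then has conditional probability at least $1/2$. Therefore
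\begin{equation}\label{eq.level}
\sum_Sp_b(S)\,\1(F_S(x)>2^{-\ell})\,\bE_b[\psi(\sigma_S(x))]\le2\,\bE_b[\psi(s_0)]\le34\cdot2^{\ell-L}.
\end{equation}

Either $F_S(x)\le2^{-L}$, or $x\in I_\ell(S)$ for some $\ell\in[L]$. Hence
\[
F_S(x)\le2^{-L}+\sum_{\ell=1}^L2^{1-\ell}\,\1(F_S(x)>2^{-\ell}).
\]
By \eqref{eq.level} and $\psi\le1$, the sum in the lemma is at most
\[
2^{-L}+\sum_{\ell=1}^L2^{1-\ell}\cdot34\cdot2^{\ell-L}=(1+68L)2^{-L}\le69L2^{-L}.\qedhere
\]
\end{proof}

\begin{remark}
Lemma \ref{lemma.splitting} does not say that any particular set has a small width. The optimal set may have infinite width at every threshold. In that case its estimated loss is zero, and its weight does not decrease. This is why the policy never has to find an experimental design that covers all of $\calA$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm.isew}]
If $Q\le1$, then $R_T\le T\le\sqrt{rd\kappa T}$. So assume $Q>1$, which gives $4Q\le2^L<8Q$.

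Apply Jensen's inequality to the integral over $x\in[0,1]$, and then Lemma \ref{lemma.moments}. For every $S$ this gives
\begin{equation}\label{eq.integrated}
\bE_b\big[e^{\widehat\mu_b(S)-\mu(S)}\big]\le1,\qquad
\bE_b\big[e^{\mu(S)-\widehat\mu_b(S)}\big]\le1+\beta_b(S),
\end{equation}
where $\beta_b(S)=2\int_0^1F_S(x)\,\bE_b[\psi(\sigma_S(x))]\,dx\ge0$. No independence across thresholds is needed here. By Lemma \ref{lemma.splitting},
\[
\sum_Sp_b(S)\beta_b(S)\le\beta:=138L2^{-L}.
\]

Let $\bar\Delta_b=\sum_Sp_b(S)\Delta(S)$ and $W_b=\sum_Sp_b(S)e^{\mu(S^\star)-\widehat\mu_b(S)}$. Then
\begin{equation}\label{eq.potential}
\bE_b[W_b]\stepa{\le}\sum_Sp_b(S)e^{-\Delta(S)}(1+\beta_b(S))
\stepb{\le}1-\frac{\bar\Delta_b}2+\beta\le e^{\beta-\bar\Delta_b/2},
\end{equation}
where (a) is the second inequality in \eqref{eq.integrated}, and (b) uses $e^{-z}\le1-z/2\le1$ on $[0,1]$.

Let $\rho_b\in[0,1]$ be the regret incurred in epoch $b$, divided by $n$. The set played in each round of the epoch has distribution $p_b$, so $\bE_b[\rho_b]=\bar\Delta_b$. Since $e^z\le1+2z$ on $[0,1]$,
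\begin{equation}\label{eq.realized}
\bE_b[e^{\rho_b}]\le e^{2\bar\Delta_b}.
\end{equation}

Let $B=\lfloor T/n\rfloor$ be the number of complete epochs. We apply Lemma \ref{lemma.markov} three times: to the first inequality in \eqref{eq.integrated} with $S=S^\star$, to \eqref{eq.potential}, and to \eqref{eq.realized}. With probability at least $1-3\delta/4$, each of the sums
\begin{equation}\label{eq.three}
\sum_{b=1}^B\big(\widehat\mu_b(S^\star)-\mu(S^\star)\big),\qquad
\sum_{b=1}^B\Big(\log W_b+\frac{\bar\Delta_b}2-\beta\Big),\qquad
\sum_{b=1}^B(\rho_b-2\bar\Delta_b)
\end{equation}
is at most $\log(4/\delta)$. Assume that this holds. The update rule gives
\[
1\ge p_{B+1}(S^\star)=\frac1{|\calA|}\prod_{b=1}^B\frac{e^{\mu(S^\star)-\widehat\mu_b(S^\star)}}{W_b}.
\]
With the bound on the first sum in \eqref{eq.three}, this yields $-\sum_b\log W_b\le\kappa$. The second sum then gives $\sum_b\bar\Delta_b\le2B\beta+4\kappa$, and the third gives $\sum_b\rho_b\le4B\beta+9\kappa$.

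The last, incomplete epoch costs at most $n\le n\kappa$. Using $nB\le T$, we conclude that
\[
R_T\le4T\beta+10n\kappa=552LT2^{-L}+20rd\kappa L2^L\le(138+160)L\sqrt{rd\kappa T}.
\]
The actual policy differs from the ideal one with probability at most $\delta/4$, which completes the proof.
\end{proof}

\section{Lower Bounds and the Minimax Regret}\label{sec.lower}

The lower bound hides a set $U$ of special arms. When $K\le N/2$, the special arms are slightly better than the rest, and the learner should include them. When $K>N/2$, they are slightly worse, and she should leave them out. We choose the parameters so that the two cases give the same statistical problem.

\begin{proof}[Proof of Theorem \ref{thm.minimax}]
Let $k=\min\{K,N-K\}$. Then
\begin{equation}\label{eq.k}
K(N-K)\le Nk\le2K(N-K),\qquad \frac kK\ge1-\frac KN.
\end{equation}

\emph{Upper bound.} We have $d\le N$ and $\log(|\calA_K|T)\le k\log(NT)$. By Theorem \ref{thm.general} and \eqref{eq.k}, IS-EW has expected regret $O(\sqrt{K(N-K)T}\log^2(NT))$. Next, a uniformly random $K$-subset contains an arm with the largest of all $N$ values with probability at least $K/N$. Playing such a subset in every round therefore has expected regret at most $(1-K/N)T$. The better of the two policies gives the claimed bound.

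\emph{The hard instances.} For $S\in\calA_K$, let $\bar S=S$ if $K\le N/2$, and $\bar S=[N]\setminus S$ otherwise. As $S$ ranges over $\calA_K$, the set $\bar S$ ranges over all $k$-subsets. Put
\[
u=\lceil k/2\rceil,\qquad\eta=\min\left\{\frac1K,\ \sqrt{\frac{N}{12kT}}\right\}.
\]
For $U\subseteq[N]$ with $|U|\le u$, define instance $U$ by $F_i(x)=x^{\theta_i}$, where
\[
\theta_i=\begin{cases}
1/K+\eta\,\1(i\in U)&\text{if }K\le N/2,\\
(1+\eta|U|)/K-\eta\,\1(i\in U)&\text{if }K>N/2.
\end{cases}
\]
All $\theta_i$ are positive, because $\eta\le1/K$. In both cases,
\[
F_S(x)=x^{\lambda_U(S)},\qquad\lambda_U(S)=1+\eta|\bar S\cap U|\in[1,2].
\]
These instances have two properties.
\begin{enumerate}
\item We have $\mu(S)=1/(1+\lambda_U(S))$. Since $u\le k$, the optimal sets are those with $\bar S\supseteq U$, and $\Delta(S)\ge\eta|U\setminus\bar S|/9$.
\item If $S$ is played, $-\log M_t$ is exponential with rate $\lambda=\lambda_U(S)$. Adding a new arm $i$ to $U$ changes this law only if $i\in\bar S$. In that case, the KL divergence from the old law to the new one is $\eta/\lambda-\log(1+\eta/\lambda)\le\eta^2/2$.
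\end{enumerate}

\emph{Averaging over the instances.} Fix a policy. Let $P_U$ and $\bE_U$ denote the law of its history and the corresponding expectation under instance $U$. Let $n_i=\sum_{t=1}^T\1(i\in\bar S_t)$, so that $\sum_in_i=kT$.

Fix $V\subseteq[N]$ with $|V|=u-1$, and write $\operatorname{avg}_i$ for the average over $i\notin V$. Since $u-1\le k/2\le N/4$,
\begin{equation}\label{eq.count}
\operatorname{avg}_i\bE_V[n_i]\le\frac{kT}{N-u+1}\le\frac{4kT}{3N}\le\frac{2T}3.
\end{equation}
The chain rule and the second property give
\begin{equation}\label{eq.kl}
\operatorname{avg}_iD_{\rm KL}(P_V\|P_{V\cup\{i\}})\le\frac{\eta^2}2\cdot\frac{4kT}{3N}\le\frac1{18}.
\end{equation}
As $0\le n_i\le T$, Pinsker's inequality and the concavity of the square root now yield
\[
\operatorname{avg}_i\bE_{V\cup\{i\}}[n_i]\le\frac{2T}3+T\sqrt{\frac1{36}}=\frac{5T}6.
\]

Choose a uniformly random $u$-subset $U$, and then a uniformly random $i\in U$. Then $V=U\setminus\{i\}$ is a uniformly random $(u-1)$-subset, and $i$ is uniform outside $V$. By the first property, the regret averaged over $U$ is at least
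\[
\operatorname{avg}_U\ \frac\eta9\sum_{i\in U}\big(T-\bE_U[n_i]\big)
\ge\frac{\eta u}9\cdot\frac T6\ge\frac{\eta kT}{108}
=\frac1{108}\min\left\{\frac{kT}K,\ \sqrt{\frac{NkT}{12}}\right\}.
\]
By \eqref{eq.k} and $108\sqrt{12}<400$, this is at least $\Phi/400$.
\end{proof}

\begin{remark}
For $K\le N/2$, the same lower bound holds if all nonempty sets of size at most $K$ are allowed. Use Bernoulli arms with $\bP(X_{t,i}=0)=e^{-\theta_i}$, and let $\lambda=\sum_{i\in S}\theta_i\ge|S|/K$. Then $\mu(S)=e^{-\lambda}$, so the gap bound in the first property still holds because $e^2<9$. The observation has the law of the indicator that a Poisson variable of mean $\lambda$ is positive. By data processing, making one arm of $S$ special contributes a divergence of at most $\eta-\lambda\log(1+\eta/\lambda)\le\eta^2/(2\lambda)$. Summed over the arms of $S$, this is at most $K\eta^2/2$ per round. Hence \eqref{eq.count} and \eqref{eq.kl} remain valid.
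\end{remark}

\section{Extensions and Discussions}\label{sec.discussion}

\subsection{Gap-dependent Regret}

Let $|\calA|\ge2$ and $\Delta_{\min}=\min_{S\ne S^\star}\Delta(S)$, which is positive if and only if the optimum is unique. Bounds of order $NK\log T/\Delta_{\min}$ are proved in \cite{chen16} when all selected values are seen, and in \cite{wcv} for binary values when the winner's identity is seen. We recover this order, up to logarithmic factors, from the maximum alone. The method is to test a candidate against a learner that may not use it. A related reduction based on candidate actions appears in \cite{dwz}.

\begin{theorem}\label{thm.gap}
There is a policy $\pi$, which does not know $\Delta_{\min}$, such that
\[
\bE[R_T(\pi)]\le C\min\left\{\sqrt{\Psi T},\ \frac{\Psi}{\Delta_{\min}}\right\},\qquad
\Psi=\big\lceil C_1d\log(|\calA|T)\log^3T\big\rceil,
\]
where $C_1$ is an absolute constant.
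\end{theorem}
\begin{proof}
The claim is trivial if $\Psi>T$, so let $\Psi\le T$. Consider a run of IS-EW with $\delta=T^{-2}$ on a nonempty subfamily of $\calA$, with horizon $2\le\tau\le4T$. Call the run \emph{good} if its regret relative to the subfamily, plus $|\sum_t(M_t-1+\mu(S_t))|$, is at most $\sqrt{\Psi\tau}$. For large enough $C_1$, Theorem \ref{thm.general} and the Azuma--Hoeffding inequality show that a run is good with probability at least $1-3T^{-2}$.

The policy works in stages $s=1,2,\dots$, with $\tau_s=4^s\Psi$.
\begin{enumerate}
\item Run IS-EW on $\calA$ for $\tau_s$ rounds. Let $Y_s$ be the average observed reward, and let $\widehat S_s$ be the most played set.
\item Run IS-EW on $\calA\setminus\{\widehat S_s\}$ for $\tau_s$ rounds. Let $Y_s'$ be the average observed reward.
\item If $Y_s-Y_s'>2\cdot2^{-s}$, play $\widehat S_s$ in all remaining rounds.
\end{enumerate}
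Every stage that starts has $\tau_s\le4T$. For the analysis we let the last stage run to completion, which can only increase the regret. There are $O(\log T)$ runs, so the event that one of them is not good contributes $O(1)$ to the expected regret. Assume that all runs are good. Then $Y_s$ and $Y_s'$ are within $2^{-s}$ of the best expected rewards in their respective families.

If $\widehat S_s$ is not optimal, the two families have the same best reward, and step 3 does not commit. If $\Delta_{\min}>4\cdot2^{-s}$, the first run plays suboptimal sets in fewer than $\tau_s/4$ rounds. Then $\widehat S_s=S^\star$ and $Y_s-Y_s'\ge\Delta_{\min}-2\cdot2^{-s}$, so step 3 does commit. It follows that stage $s$ starts only if $\Delta_{\min}\le8\cdot2^{-s}$.

The best set in $\calA\setminus\{\widehat S_s\}$ has gap at most $\Delta_{\min}$. Hence stage $s$ costs at most $2\cdot2^s\Psi+\tau_s\Delta_{\min}\le10\cdot2^s\Psi$. If $s$ is the last stage, the total regret is at most $20\cdot2^s\Psi$, where $2^s\le8/\Delta_{\min}$ and $2^s\le2\sqrt{T/\Psi}$.
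\end{proof}

\subsection{Features and Reversed Objectives}

The proof of Theorem \ref{thm.general} uses the vectors $a_S$ only through Lemma \ref{lemma.linear} and the dimension of their span. Suppose that each arm has a known feature vector $\phi_i\in\bR^d$, and that $\log F_i(x)=\langle\phi_i,\theta(x)\rangle$ on $(0,1)$ for an unknown function $\theta:(0,1)\to\bR^d$. Then Lemma \ref{lemma.linear} holds for $x\in(0,1)$ with $\sum_{i\in S}\phi_i$ in place of $a_S$. The same policy has regret $\widetilde O(\sqrt{dKT})$ on $\calA_K$, and $N$ enters only through logarithms.

Replacing $X_{t,i}$ by $1-X_{t,i}$ shows that all our results apply to \emph{minimizing the minimum}, as in the example of replicated requests. \emph{Maximizing the minimum} is different, although it has the same linear structure at each threshold. Let $X_{t,i}=\1(i\in U)$ for a uniformly random $K$-subset $U$. Every observation is zero until $U$ is played, so $U$ is played within the first $t$ rounds with probability at most $t/\binom NK$. The regret is therefore $\Omega(\min\{T,\binom NK\})$. Linearity alone thus does not explain Theorem \ref{thm.general}. It also matters that a set which reveals little at a threshold has a small loss there.

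\subsection{Impossibility Result for Polynomial-time Policies}

Maximizing the expected maximum is NP-hard even when the distributions are known \cite{chen16,mehta}. To exclude efficient low-regret policies, we need hard instances with an inverse-polynomial gap. We give a short reduction in the same spirit.

\begin{theorem}\label{thm.hard}
Let $c\ge1$ be a constant. Suppose that a policy for $\calA_K$ runs in time polynomial in $N$, $T$, and the bit length of its observations, and has expected regret at most $N^cT^{1-1/c}$ for all $(N,K,T)$ and all distributions. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether a cubic graph on $[N]$ has an independent set of size $K$ \cite{gj}. Let the edges be $e_1,\dots,e_m$, and put $q=1+1/(mK)$. Define $0=x_0<\dots<x_m\le1$ by $x_j-x_{j-1}=q^{-K(j-1)}/m$, and let
\[
F_i(x)=q^{\,j-m-1+\1(i\in e_j)}\quad\text{for }x\in[x_{j-1},x_j),\qquad F_i(x)=1\quad\text{for }x\ge x_m.
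\]
The exponent is nonpositive and nondecreasing in $j$, so each $F_i$ is a CDF. If a $K$-subset $S$ contains $E(S)$ edges, then
\[
\mu(S)=1-x_m+\frac{q^{-Km}}m\sum_{j=1}^mq^{|S\cap e_j|}
=1-x_m+\frac{q^{-Km}}m\Big(m+3K(q-1)+(q-1)^2E(S)\Big).
\]
Since $q^{Km}<3$, if an independent $K$-subset exists, every other $K$-subset with $E(S)\ge1$ has gap at least $g=1/(3m^3K^2)$.

Simulate the policy for $T=\lceil(2N^c/g)^c\rceil$ rounds, and accept if it ever plays an independent set. Its expected regret is at most $gT/2$. So if an independent $K$-subset exists, it plays one with probability at least $1/2$. If none exists, we never accept. All the numbers involved are rationals of polynomial bit length, so the simulation takes polynomial time with exponentially small sampling error.
\end{proof}

\subsection{Concluding Remarks and Open Problems}

We have determined the minimax regret of $K$-max bandits under full-bandit feedback, up to logarithmic factors and for all $(N,K,T)$. The main step is to give each interval of the value range a sample size in proportion to its probability.

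Three questions remain. First, our upper and lower bounds differ by a factor of order $\log^2(NT)$, and we do not know how much of it is necessary. Second, Theorem \ref{thm.hard} does not exclude a policy that attains the optimal regret with polynomially many calls to an offline optimization oracle. Third, our policy must be able to repeat a set. When the feasible family changes adversarially from round to round, it is open whether $\widetilde O(\sqrt{NKT})$ regret is still possible.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[\cite{kb}]\label{lemma.median}
Every median of $\mathsf B(m,f)$ lies in $[\lfloor mf\rfloor,\lceil mf\rceil]$. In particular, if $r\le mf$ is an integer, then $\bP(\mathsf B(m,f)\ge r)\ge1/2$.
\end{lemma}

\begin{lemma}\label{lemma.markov}
Let $Z_1,\dots,Z_B$ be adapted to a filtration $(\calF_b)$, with $\bE[e^{Z_b}\mid\calF_{b-1}]\le1$. Then $\bP(\sum_bZ_b>\log(1/\varepsilon))\le\varepsilon$ for every $\varepsilon\in(0,1)$.
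\end{lemma}
\begin{proof}
The tower property gives $\bE[\exp(\sum_bZ_b)]\le1$. Apply Markov's inequality.
\end{proof}

The next lemma is a form of the fact that leverage scores sum to the rank.

\begin{lemma}\label{lemma.leverage}
Let $v_0,\dots,v_J$ span a space of dimension at most $d$. Let $s_j=\min\{\|w\|:\sum_{i\ne j}w_iv_i=v_j\}$, with $s_j=\infty$ if there is no solution. Then $\sum_{j=0}^J\min\{1,16s_j^2\}\le17d$.
\end{lemma}
\begin{proof}
Consider the matrix with columns $v_0,\dots,v_J$, and let $\Pi$ be the orthogonal projection of $\bR^{J+1}$ onto its row space. The diagonal entries $h_j=\Pi_{jj}$ lie in $[0,1]$ and sum to at most $d$. It suffices to show that $\min\{1,16s_j^2\}\le17h_j$.

This is clear if $h_j\ge1/17$. Otherwise, let $z$ be the $j$-th column of $I-\Pi$. Then $\sum_iz_iv_i=0$ and $z_j=\|z\|^2=1-h_j$. The coefficients $w_i=-z_i/z_j$, for $i\ne j$, represent $v_j$. Hence
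\[
s_j^2\le\frac{\|z\|^2-z_j^2}{z_j^2}=\frac{h_j}{1-h_j}\le\frac{17}{16}h_j.\qedhere
\]
\end{proof}

\section{Proof of Main Lemmas}

\subsection{Proof of Lemma \ref{lemma.wait}}

Let $\xi_1,\xi_2,\dots$ be iid standard exponential variables, independent of $G$. A geometric sum of exponentials is exponential, so $\xi=f\sum_{i=1}^G\xi_i$ is again standard exponential. Let $\gamma$ be Euler's constant. For every integer $g\ge1$, the logarithm of $\xi_1+\dots+\xi_g$ has mean $\Gamma'(g)/\Gamma(g)=H_{g-1}-\gamma$. Therefore
\[
\zeta=\bE[\log\xi+\gamma\mid G].
\]
Since $\bE[\log\xi]=-\gamma$, we get $\bE[\zeta]=0$. For $|w|\le1/2$, the conditional Jensen inequality and the Weierstrass product for the Gamma function give
\[
\bE[e^{w\zeta}]\le e^{\gamma w}\,\bE[\xi^w]=e^{\gamma w}\,\Gamma(1+w)=\prod_{k=1}^\infty\frac{e^{w/k}}{1+w/k}.
\]
Finally, $z-\log(1+z)\le z^2$ for $z\ge-1/2$, so the product is at most $\exp(\pi^2w^2/6)\le e^{2w^2}$. \qed

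\subsection{Proof of Lemma \ref{lemma.bad}}

Condition on the past and on the set played in the batch. Its $m$ pilot values and $m$ main values are then iid. Sort all $2m$ values, breaking ties uniformly at random, so that the resulting order is a uniformly random permutation. If the batch is bad, at least $r$ pilot values are strictly smaller than every main value. The first $r$ values in the order are then all pilot values, which has probability
\[
\prod_{i=0}^{r-1}\frac{m-i}{2m-i}\le2^{-r}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lemma.moments}}

Write $f=F_S(x)$, $\widehat f=\widehat F_S(x)$, and $\sigma=\sigma_S(x)$. All expectations are conditional on $\calD$, which determines $\calJ(x)$, $\sigma$, and $w$.

If $\sigma>1/4$, then $\widehat f=0$ and $\psi(\sigma)=1$. The two claims read $e^{-f}\le1$ and $e^f\le1+2f$, and both hold for $f\in[0,1]$.

Now let $\sigma\le1/4$. Almost surely, every admitted batch has $F_{A_j}(x)>0$, since it has a pilot value at most $x$. The sets played in an epoch do not depend on the observations of that epoch. Hence, under the ideal policy and given $\calD$, the waiting times $G_j(x)$ for $j\in\calJ(x)$ are independent and geometric, with success probabilities $F_{A_j}(x)$. Define
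\[
Z=\sum_{j\in\calJ(x)}w_j\big(H_{G_j(x)-1}+\log F_{A_j}(x)\big),\qquad y=e^{-Z-8\sigma^2}.
\]
By Lemma \ref{lemma.linear}, $\widehat f=\min\{3/2,fy\}$.

Since $|2w_j|\le2\sigma\le1/2$, Lemma \ref{lemma.wait} gives $\bE[Z]=0$ and $\bE[e^{-2Z}]\le\prod_je^{8w_j^2}=e^{8\sigma^2}$. Together with Jensen's inequality, this yields
\[
\bE[y^2]\le e^{-8\sigma^2}\le\bE[y].
\]
Consequently,
\begin{equation}\label{eq.y}
\bE[y^2-y]\le0,\qquad\bE[1-y]\le8\sigma^2,\qquad\bE[(y-1)^2]\le8\sigma^2,
\end{equation}
where the third inequality is the sum of the first two.

We will use $e^z\le1+z+z^2$, which holds for all $z\le3/2$. Since $f\le1$, capping at $3/2$ only moves the estimate towards $f$. Thus
\[
\widehat f-f\le f(y-1),\qquad(\widehat f-f)^2\le f^2(y-1)^2\le f(y-1)^2.
\]
It follows that
\[
e^{\widehat f-f}\le1+f(y-1)+f(y-1)^2=1+f(y^2-y),
\]
and the first claim follows from \eqref{eq.y}.

For the second claim, we bound the amount removed by the cap. Using $f\le1$ and $z-1/2\le z^2/2$,
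\[
(fy-3/2)_+\le\big(f(y-1)-1/2\big)_+\le\tfrac12f(y-1)^2.
\]
Hence $f-\widehat f\le f(1-y)+\frac12f(y-1)^2$, and
\[
e^{f-\widehat f}\le1+f(1-y)+\tfrac32f(y-1)^2.
\]
By \eqref{eq.y}, the expectation of the right-hand side is at most $1+20f\sigma^2\le1+2f\psi(\sigma)$. \qed

\end{document}
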